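\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\let\leq\leqslant
\let\geq\geqslant
\let\mc\mathcal
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\key}{key}

\title[A tight cubic bound for maintenance scheduling]{A tight cubic bound for min-plus dynamic programming in unidirectional maintenance scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the scheduling of $n$ maintenance jobs on a railway corridor with equidistant trains in one direction, where as few trains as possible are to be cancelled. Eskandarzadeh, Kalinowski and Waterer solve this problem by dynamic programming in time $O(n^4)$. We give a dynamic program with running time $O(n^3)$. We prove that this is optimal up to a constant factor among dynamic programs that combine affine functions of the data by minima and sums, and whose structure is determined by linear comparisons of boundedly many input numbers. For monotone circuits we prove the lower bound $n^{3-\varepsilon}$, with job lengths bounded in terms of $\varepsilon$. Both lower bounds are unconditional. Some restriction on the algorithm is necessary: using recent algorithms for min-plus matrix products, we solve instances with polynomially bounded data in time $O(n^{2.9998})$.
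\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Track maintenance competes with traffic, because a train cannot pass a work site while the work is in progress. One cancellation can make room for several jobs, so the cost of a maintenance plan depends on how well the jobs are aligned. Eskandarzadeh, Kalinowski and Waterer~\cite{EKW} formalised this for a corridor with regularly spaced train paths. They proved NP-completeness for traffic in both directions, and they gave an $O(n^4)$ dynamic program for $n$ jobs when all trains travel in the same direction.

We determine how far this dynamic program can be improved. In a model that contains it, the optimal size is $\Theta(n^3)$. The main part is the lower bound. We show that $O(q^2)$ jobs can encode the search for a cheapest clique among the $q^6$ cliques with six vertices in a complete $6$-partite graph, and that a dynamic program needs one minimisation for every two of these cliques. To our knowledge, no bound below $O(n^4)$ and no superlinear lower bound was known for the problem.

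Three lines of research are relevant. The first is busy time scheduling. The unidirectional problem is the case of unbounded machine capacity, which Khandekar, Schieber, Shachnai and Tamir~\cite{KSST} solved by splitting the instance at a longest job. The algorithm of~\cite{EKW} and ours both rest on this idea. Partitioning a weighted interval graph into cliques, each costing its largest weight, is a special case, for which cubic dynamic programs are known~\cite{FJQS,GJQ}. Our hard instances belong to this special case.

The second line concerns lower bounds for restricted computations. Recursions that use only minima and sums are usually modelled as tropical circuits, and lower bounds for the clique problem in this model go back to Schnorr~\cite{Schnorr}; see Jukna~\cite{Jukna}. These bounds do not suffice here. The algorithm of~\cite{EKW} subtracts input numbers from each other, and it inspects the input before it sets up its recursion. Our model allows both. We also use the approximation method for monotone circuits~\cite{Razborov,AB}, which was extended to real-valued gates in~\cite{Pudlak,HC}.

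The third line is fine-grained complexity. Abboud, Backurs and Vassilevska Williams~\cite{ABV} reduced clique detection to parsing and RNA folding, and we borrow their layout of three groups joined by nested brackets. Alman and Vassilevska Williams~\cite{AV} recently found a truly subcubic algorithm for the min-plus product and refuted the weighted clique hypotheses. We use their algorithm, and we assume no hardness hypothesis.

Section~\ref{sec:problem} defines the problem and the model, and Section~\ref{sec:cubic} contains the cubic algorithm. In Section~\ref{sec:encoding} we construct the hard instances, and in Section~\ref{sec:lower} we prove the matching lower bound. These instances have long jobs. In Section~\ref{sec:short} a second construction gives the bound $n^{3-\varepsilon}$ for monotone circuits, with bounded job lengths and $O(n)$ train paths. In Section~\ref{sec:subcubic} we go below cubic time by leaving both models.

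\section{Problem description}\label{sec:problem}
Following~\cite[Section~5]{EKW}, we measure time in train paths, and we identify the $i$-th path with the interval $[i-1,i]$. An \emph{instance} is a list of $n$ jobs. Job $j$ has a \emph{window} $[r_j,d_j]$ and a \emph{length} $p_j$, given by integers with $r_j\geq0$ and $1\leq p_j\leq d_j-r_j$. A \emph{possession} for $j$ is an interval $[a,a+p_j]\subseteq[r_j,d_j]$ with $a\in\mathbb Z$. We have to choose one possession for each job so that their union has minimum length, and we denote this minimum by $\OPT$. Every such list comes from a corridor: let train $i$ pass a common work site at time $i$, and give job $j$ release time $r_j+1/4$, deadline $d_j+3/4$ and processing time $p_j+1/2$.

A \emph{span} is an interval with integer ends, and it \emph{covers} $j$ if it contains a possession for $j$. Let $s_j=d_j-p_j$ be the latest start and $e_j=r_j+p_j$ the earliest end of job $j$. Then
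\begin{equation}\label{eq:cover}
[a,b]\text{ covers }j\iff a\leq s_j,\quad b\geq e_j\quad\text{and}\quad b-a\geq p_j.
\end{equation}
The value $\OPT$ is the minimum total length of a family of spans covering all jobs. By merging spans that meet, we can take an optimal family to be pairwise disjoint. In running times, arithmetic operations and comparisons have unit cost.

\begin{definition}\label{def:recursion}
A \emph{recursion} is a finite sequence $F_1,F_2,\dots$ of real functions of an input vector. Each $F_i$ is an arbitrary affine function, or $F_a+F_b$, or $\min\{F_a,F_b\}$, where $a,b<i$. The \emph{value} of the recursion is its last function, and its \emph{size} is the number of minimum steps.
\end{definition}

\begin{definition}\label{def:dp}
A \emph{min-plus dynamic program of width $w$} for $n$ jobs consists of
\begin{enumerate}
\item a finite set of \emph{tests}, each of which is an affine function of at most $w$ of the $3n$ input numbers, and
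\item for every vector of signs $-,0,+$ of the tests, a recursion whose value is $\OPT$ on all instances with these signs.
\end{enumerate}
Its \emph{size} is the largest size of these recursions.
\end{definition}

Tests, additions, affine functions and the work of setting up the recursion are all free. The model does not allow subtracting table values, or using them to decide which further values are computed.

\begin{example}\label{ex:ekw}
In the algorithm of~\cite[Section~5.1]{EKW}, with the horizon ending at the last deadline, every subproblem and every possession is bounded by positions such as $d_i-p_i+p_j$, which involve at most three input numbers. The order of these positions and of the lengths determines the subproblems, their longest jobs and their transitions. Given this order, the cost of a transition is a difference of two positions. The algorithm is therefore a min-plus dynamic program of width $6$ and size $O(n^4)$.
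\end{example}

\section{A cubic algorithm}\label{sec:cubic}
A span can end at about $n^2$ relevant positions, but by~\eqref{eq:cover} the shorter jobs only see where this end falls among the numbers $e_j$. This saves a factor $n$ in the number of subproblems. Let $E=\{-\infty,e_1,\dots,e_n\}$ and $S=\{s_1,\dots,s_n,\infty\}$. For $x\in E$ and $y\in S$, let
\[J(x,y)=\{j\,:\,e_j>x,\ s_j<y\},\]
and let $f(x,y)$ be the optimal value for this set of jobs. Then $\OPT=f(-\infty,\infty)$, and $f(x,y)=0$ if $J(x,y)$ is empty.

\begin{lemma}\label{lem:recursion}
If $j$ is a longest job in $J(x,y)$, then
\begin{equation}\label{eq:recursion}
f(x,y)=\min_{\substack{a\in S,\ a\leq s_j\\ b\in E,\ b\geq e_j}}\bigl(f(x,a)+\max\{p_j,b-a\}+f(b,y)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Fix $a$ and $b$. By~\eqref{eq:cover}, the span of length $\max\{p_j,b-a\}$ starting at $a$ covers every $i\in J(x,y)$ with $s_i\geq a$ and $e_i\leq b$. The other jobs of $J(x,y)$ lie in $J(x,a)\cup J(b,y)$. Hence $f(x,y)$ is at most the right-hand side.

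Conversely, take an optimal family of disjoint spans for $J(x,y)$, and let its member $[\alpha,\beta]$ cover $j$. Let $a$ be the least element of $S$ with $a\geq\alpha$, and let $b$ be the greatest element of $E$ with $b\leq\beta$. Then $a\leq s_j<y$, $b\geq e_j>x$ and $\beta-\alpha\geq\max\{p_j,b-a\}$. A job $i\in J(x,a)$ belongs to $J(x,y)$ and has $s_i<\alpha$, so it is covered by a span to the left of $[\alpha,\beta]$. These spans thus have total length at least $f(x,a)$. In the same way, the spans to the right have total length at least $f(b,y)$.
\end{proof}

\begin{theorem}\label{thm:cubic}
The unidirectional problem can be solved in time $O(n^3)$. It has a min-plus dynamic program of width $5$ and size $O(n^3)$.
\end{theorem}
\begin{proof}
We fill the table with $x$ decreasing and $y$ increasing. Write~\eqref{eq:recursion} as
\begin{equation}\label{eq:U}
f(x,y)=\min_{b\geq e_j}\bigl(U_{x,j}(b)+f(b,y)\bigr),
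\end{equation}
where, with $a$ ranging over the elements of $S$ that are at most $s_j$,
\[U_{x,j}(b)=\min\Bigl\{p_j+\min_{a\geq b-p_j}f(x,a),\ \ b+\min_{a<b-p_j}\bigl(f(x,a)-a\bigr)\Bigr\}.\]
Empty minima are omitted. The inner terms are suffix and prefix minima of two lists, and the threshold $b-p_j$ increases with $b$. So all values $U_{x,j}(b)$ are found in $O(n)$ steps, and each of the $O(n^2)$ table entries takes time $O(n)$. The structure of the computation depends only on the orders of the numbers $e_i$, of the $s_i$ and of the $p_i$, and on the signs of $s_i+p_j-e_l$. These tests involve at most five input numbers.

Following the minimisers back gives an optimal family of spans. None of them is redundant, so there are at most $n$, and this takes time $O(n^2)$.
\end{proof}

\section{Encoding weighted cliques}\label{sec:encoding}

\subsection{The height problem}
In the \emph{height problem} we have \emph{sites} $0,\dots,M-1$ and a list of \emph{demands} $(I,p)$, where $I$ is a nonempty interval of sites and $p>0$. We assign a height $h(z)\geq0$ to every site $z$. The demand $(I,p)$ is met if $h(z)\geq p$ for some $z\in I$, and the task is to meet all demands with minimum total height. This is the clique partitioning problem of~\cite{FJQS}.

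\begin{lemma}\label{lem:height}
Let $P$ be an integer, and let all demanded heights be integers at most $P$. Replace each demand $([u,v],p)$ by a job with window $[3Pu,3Pv+P]$ and length $p$. Then the optimal value does not change.
\end{lemma}
\begin{proof}
Call $[3Pz,3Pz+P]$ the \emph{slot} of site $z$. Optimal heights are integers at most $P$, and the spans $[3Pz,3Pz+h(z)]$ cover all jobs.

Conversely, take an optimal family of spans and start with all heights zero. A span meeting $t\geq2$ slots has length at least $2P(t-1)\geq tP$, and we add $P$ to each of their heights. If a span meets exactly one slot, we add its length to the height of that slot. If it lies in the gap between two slots, we add its length to the height of the left one. The total height is at most the total length.

Suppose that a span covers a job. If it meets a slot inside the window, then this slot receives at least the length of the job. Otherwise the span lies in a gap whose two neighbouring slots are in the window, and the left one receives at least the length of the job. Hence all demands are met.
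\end{proof}

\subsection{Blocks and tables}
Partition the sites into consecutive intervals $B_1,\dots,B_T$, called \emph{blocks}, and give the blocks distinct positive integer \emph{ranks} $\rho_1,\dots,\rho_T$. We will force one high site in each block, and its position will serve as a variable.

\begin{definition}
A pair $\pi=(\alpha,\beta)$ of indices with $\beta\geq\alpha+2$ is \emph{visible} if all blocks strictly between $B_\alpha$ and $B_\beta$ have lower rank than both. Its \emph{apex} is the index of highest rank strictly between $\alpha$ and $\beta$. A \emph{table} for $\pi$ is a set of triples $(x,y,\gamma)$ with $x\in B_\alpha$, $y\in B_\beta$ and $\gamma\geq0$. It defines a function on $B_\alpha\times B_\beta$ by
\[g_\pi(x',y')=\max\{\gamma\,:\,(x,y,\gamma)\text{ is in the table and }[x,y]\subseteq[x',y']\},\]
where $\max\emptyset=0$.
\end{definition}

Different visible pairs have different apexes, because $\alpha$ and $\beta$ are the nearest indices on the two sides of the apex that have higher rank.

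\begin{lemma}\label{lem:blocks}
Let every visible pair have a possibly empty table, let every site $z$ have a \emph{reward} $u(z)>0$, and let $\Gamma>\sum_zu(z)+\sum_\pi\max g_\pi$. Consider the demands
\begin{enumerate}
\item $(B_t,\rho_t\Gamma)$ for every block $B_t$,
\item $(\{z\},u(z))$ for every site $z$,
\item $([x+1,y-1],\rho_t\Gamma+\gamma)$ for every triple $(x,y,\gamma)$ in the table of a pair with apex $t$.
\end{enumerate}
The minimum total height is
\begin{equation}\label{eq:blocks}
\Gamma\sum_t\rho_t+\sum_zu(z)+\min_{x_1\in B_1,\dots,x_T\in B_T}\Bigl(\sum_{\pi=(\alpha,\beta)}g_\pi(x_\alpha,x_\beta)-\sum_tu(x_t)\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
Given $x_1,\dots,x_T$, put $h(x_t)=\rho_t\Gamma+g_\pi(x_\alpha,x_\beta)$ if $t$ is the apex of $\pi=(\alpha,\beta)$, and $h(x_t)=\rho_t\Gamma$ if $t$ is not an apex. Put $h(z)=u(z)$ at all other sites. The demands (1) and (2) are met. A demand (3) is met at $x_t$ if $[x,y]\subseteq[x_\alpha,x_\beta]$. Otherwise its interval contains $x_\alpha$ or $x_\beta$, whose height is at least $(\rho_t+1)\Gamma$. So~\eqref{eq:blocks} is an upper bound, and it is less than $\Gamma(1+\sum_t\rho_t)$.

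Now let $h$ be optimal, and choose $x_t\in B_t$ with $h(x_t)\geq\rho_t\Gamma$. The upper bound implies $h(x_t)<(\rho_t+1)\Gamma$ for all $t$, and $h(z)<\Gamma$ at all other sites. Let $t$ be the apex of $\pi=(\alpha,\beta)$. Then $x_t$ is the only site strictly between $x_\alpha$ and $x_\beta$ with height at least $\rho_t\Gamma$. It must meet every demand (3) of $\pi$ with $[x,y]\subseteq[x_\alpha,x_\beta]$, so $h(x_t)\geq\rho_t\Gamma+g_\pi(x_\alpha,x_\beta)$. Together with $h(z)\geq u(z)$ at the other sites, this shows that~\eqref{eq:blocks} is a lower bound.
\end{proof}

The functions $g_\pi$ are monotone under inclusion of intervals. Nevertheless, once the rewards have cancelled the term $y-x$, a table of linear size can enforce an arbitrary bijection. The count below is the known bound for the corners of a three-dimensional staircase (see~\cite{DK}).

\begin{lemma}\label{lem:link}
Let $\pi=(\alpha,\beta)$ be visible, and let $\varphi:B_\alpha\to B_\beta$ be a bijection between blocks of $N$ sites. There is a table of at most $2N+1$ integer triples such that $g_\pi(x,y)=y-x$ if $y=\varphi(x)$, and $g_\pi(x,y)\geq y-x+1$ otherwise.
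\end{lemma}
\begin{proof}
All intervals in this proof have their left end in $B_\alpha$ and their right end in $B_\beta$, and $[x,y]$ has length $y-x<M$. Let $I_1,\dots,I_N$ be the intervals $[x,\varphi(x)]$ in order of nondecreasing length. Let $g(x,y)$ be the least length of an $I_i$ containing $[x,y]$, or $M$ if there is none. This function has the required values and is monotone under inclusion. Call an interval \emph{critical} if all its proper subintervals have a smaller value of $g$. Every interval contains a critical one with the same value, so the triples $(x,y,g(x,y))$ with $[x,y]$ critical form a table with $g_\pi=g$.

For $0\leq i\leq N$, let $\mc U_i$ be the set of intervals contained in none of $I_1,\dots,I_i$, and let $\mc M_i$ be the set of its minimal members. A critical interval with value $\gamma$ belongs to $\mc M_i$, where $i$ is the number of intervals $I_1,\dots,I_N$ shorter than $\gamma$. Since $|\mc M_0|=1$, it suffices to show $|\mc M_i\setminus\mc M_{i-1}|\leq2$. If $[x,y]\in\mc M_i\setminus\mc M_{i-1}$, then $[x+1,y]$ or $[x,y-1]$ lies in $\mc U_{i-1}\setminus\mc U_i$. That interval is contained in $I_i$, while $[x,y]$ is not. Hence $x+1$ is the left end of $I_i$, or $y-1$ is its right end. Two members of $\mc M_i$ cannot share an end, so each case occurs at most once.
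\end{proof}

\begin{example}
Take the blocks $\{0,1\}$, $\{2\}$, $\{3,4\}$ and the order-reversing map $\varphi(0)=4$, $\varphi(1)=3$. The table consists of $(1,3,2)$, $(0,3,4)$ and $(1,4,4)$. The difference $g_\pi(x,y)-(y-x)$ is $0$ at $(1,3)$ and $(0,4)$, and it is $1$ at the other two pairs.
\end{example}

\subsection{The instance}
Let $q,k$ be positive integers, and write $[q]=\{1,\dots,q\}$. We use weight vectors $\kappa\in\mathbb R^D$, $D=15kq^2$, with coordinates $\kappa_{ij}^c(a,b)$ for $1\leq i<j\leq6$, $c\in[k]$ and $a,b\in[q]$. For $v\in[q]^6$ put
\[L_v(\kappa)=\sum_{i<j}\sum_{c\in[k]}\kappa^c_{ij}(v_i,v_j),\qquad\Phi(\kappa)=\min_{v\in[q]^6}L_v(\kappa).\]
Thus $\Phi$ is the minimum weight of a $6$-clique in a complete $6$-partite graph in which each edge weight is a sum of $k$ terms. The splitting into $k$ terms will hide the weights from the tests.

\begin{proposition}\label{prop:encoding}
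For all positive integers $q,k,W$ there are a number $K$ and a list $\mc I(\kappa)$ of at most $240kq^2$ triples $(r_j,d_j,p_j)$ with the following properties.
\begin{enumerate}
\item Every number in $\mc I(\kappa)$ is an integer constant, or an integer constant plus one coordinate of $\kappa$.
\item If $\kappa\in[0,W]^D$ and $\theta$ is a positive integer such that $\theta\kappa$ is integral, then $\theta\mc I(\kappa)$ is an instance with optimal value $\theta(K+\Phi(\kappa))$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Blocks.} Consider the following word of opening brackets $\langle$, closing brackets $\rangle$ and dots, in which exponents denote repetition:
\[\underbrace{\langle^{4k}\ \langle^{k}\bullet\rangle^{k}\ \langle^{4k}}_{\text{group }1}\quad
\underbrace{\rangle^{4k}\ \langle^{k}\bullet\rangle^{k}\ \langle^{4k}}_{\text{group }2}\quad
\underbrace{\rangle^{4k}\ \langle^{k}\bullet\rangle^{k}\ \rangle^{4k}}_{\text{group }3}.\]
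For each of its $30k+3$ letters we create a \emph{main block} of $q^2$ sites. Between consecutive main blocks we put a \emph{separator}, which is a block with one site. Group $l$ is responsible for the coordinates $2l-1$ and $2l$ of $v$, and the sites of each of its main blocks are labelled bijectively by the values of $(v_{2l-1},v_{2l})$.

A \emph{rung} is a pair of blocks belonging to matching brackets. There are $k$ rungs inside each group and $4k$ between any two groups. So we can assign the rungs bijectively to the triples $(i,j,c)$, such that the left block is in the group responsible for $i$ and the right block is in the group responsible for $j$. The \emph{key} of a site is the entry $v_i$ of its label in the left block, and the entry $v_j$ in the right block. We arrange the labels so that the keys are nondecreasing within each block. In the three blocks for the dots the arrangement is arbitrary. A \emph{link} is a pair of consecutive main blocks in the same group. There are $30k$ links, and none of them is a rung.

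We assign increasing ranks first to the separators, then to the dots, and then to the brackets, taking matching brackets that are closer together first. Since the brackets are properly nested, all rungs and links are visible.

\emph{Tables.} Let $\Lambda=16kW$. For a link we use Lemma~\ref{lem:link} with the bijection that preserves labels, and multiply the values by $\Lambda$. Then $g_\pi(x,y)-\Lambda(y-x)$ is zero if the labels of $x$ and $y$ agree, and at least $\Lambda$ otherwise.

The table of the rung $(i,j,c)$ has one triple $(x,y,\gamma)$ for each $(a,b)\in[q]^2$. Here $x$ is the last site with key $a$ in the left block, $y$ is the first site with key $b$ in the right block, and
\[\gamma=\Lambda(q+b-a)+\kappa^c_{ij}(a,b).\]
The value $g_\pi(x',y')$ is the maximum of these numbers over $a\geq\key(x')$ and $b\leq\key(y')$. As $\Lambda\geq W$, it is attained at $a=\key(x')$ and $b=\key(y')$. All other tables are empty.

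\emph{Rewards.} Every term of
\[\Lambda\sum_{\text{links }(\alpha,\beta)}(x_\beta-x_\alpha)+\Lambda\sum_{\text{rungs }(\alpha,\beta)}\bigl(\key(x_\beta)-\key(x_\alpha)\bigr)\]
depends on only one of the sites $x_t$. We can therefore choose positive integer rewards for which $\sum_tu(x_t)$ equals this expression plus a constant. Up to a constant, the quantity minimised in~\eqref{eq:blocks} is then the sum of the weights $\kappa^c_{ij}(\key(x_\alpha),\key(x_\beta))$ over all rungs, plus at least $\Lambda$ for every link whose labels disagree. The choices without disagreement correspond to the vectors $v\in[q]^6$, and their values are $L_v(\kappa)\leq15kW<\Lambda$. Fix an integer $\Gamma$ that is large enough for all $\kappa\in[0,W]^D$. By Lemma~\ref{lem:blocks}, the minimum total height is $K+\Phi(\kappa)$ for a constant $K$.

The number of demands for blocks, sites, links and rungs is at most
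\[(60k+5)+\bigl((30k+3)q^2+30k+2\bigr)+30k(2q^2+1)+15kq^2\leq240kq^2.\]
Let $\mc I(\kappa)$ be given by the formula in Lemma~\ref{lem:height} with $P=(1+\max_t\rho_t)\Gamma$. Multiplying $P$ and all demanded heights by $\theta$ gives the list $\theta\mc I(\kappa)$, so (2) follows from that lemma.
\end{proof}

\section{The lower bound}\label{sec:lower}
We first bound the size of a recursion that is only required to compute $\Phi$ near the origin. The use of triangles in the proof is the classical argument for the indecomposability of polytopes~\cite{Shephard}.

\begin{lemma}\label{lem:local}
Let $q\geq2$. A recursion on $\mathbb R^D$ whose value is $\Phi$ plus a constant on some open ball around $0$ has size at least $q^6/2$.
\end{lemma}
\begin{proof}
We identify $L_v$ with its gradient. Let $v,v'\in[q]^6$, possibly equal, and let $\kappa$ be $0$ on the coordinates occurring in $L_v$ or $L_{v'}$ and $1$ elsewhere. Any $u\notin\{v,v'\}$ differs from $v$ in some position and from $v'$ in some position, and a pair $i<j$ containing these positions shows that $L_u(\kappa)>0$. So exactly $v$ and $v'$ attain the minimum at $\kappa$, and by scaling we can move $\kappa$ into the ball. Let $R_v$ be the convex set of points of the ball at which $L_v=\Phi$. We conclude:
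\begin{enumerate}
\item[(a)] Each $v$ is the unique minimiser somewhere. Hence $R_v$ has nonempty interior, the vectors $L_v$ are distinct, and no three of them are collinear.
\item[(b)] For $v\neq v'$, the set $R_v\cap R_{v'}$ contains a nonempty relatively open part of the hyperplane $L_v=L_{v'}$.
\end{enumerate}

All functions $F_i$ of the recursion are concave. Let $V_i$ be the set of those $v$ for which $F_i$ is affine on $R_v$, and let $G_i(v)$ be the gradient of this affine function. By (b), for distinct $v,v'\in V_i$ there is a number $\lambda_{vv'}$ with
\[G_i(v)-G_i(v')=\lambda_{vv'}(L_v-L_{v'}).\]
Adding these equations around a triangle $v,v',v''$ gives
\[(\lambda_{vv'}-\lambda_{vv''})(L_v-L_{v'})+(\lambda_{v'v''}-\lambda_{vv''})(L_{v'}-L_{v''})=0.\]
By (a) the three factors are equal, and it follows that all pairs in $V_i$ have the same factor. So $G_i$ is constant or injective on $V_i$. We call $i$ \emph{separating} if $G_i$ takes at least two values, in which case it is injective.

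The last index is separating, and its set $V_i$ is $[q]^6$. Fix $v$, and let $i$ be the least separating index with $v\in V_i$. Then $F_i$ is not an affine step. Suppose that $F_i=F_a+F_b$. Concave functions with an affine sum are affine, so $V_i\subseteq V_a\cap V_b$ and $G_i=G_a+G_b$ on $V_i$. Then $a$ or $b$ is separating, contrary to the choice of $i$.

Hence $F_i=\min\{F_a,F_b\}$. At an interior point of $R_v$ we have $F_i=F_a$, say. On $R_v$ the function $F_a-F_i$ is concave and nonnegative, and it vanishes at an interior point, so it vanishes on all of $R_v$. We charge $v$ to the pair $(i,a)$. If some $v'\neq v$ were charged to the same pair, then $v,v'\in V_a$ and
\[G_a(v)=G_i(v)\neq G_i(v')=G_a(v').\]
This would make $a$ separating, again contrary to the choice of $i$. So every minimum step is charged by at most two of the $q^6$ vectors $v$.
\end{proof}

It remains to find a point at which all cliques are tied and near which no test changes its sign.

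\begin{theorem}\label{thm:main}
For $w\geq1$ and $n\geq960(w+1)$, every min-plus dynamic program of width $w$ for the unidirectional problem with $n$ jobs has size at least
\[\frac12\left\lfloor\sqrt{\frac{n}{240(w+1)}}\right\rfloor^6=\Omega\bigl((n/w)^3\bigr).\]
In particular, the minimum size is $\Theta(n^3)$ for every fixed $w\geq5$.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:encoding} with $k=w+1$, $W=1$ and $q=\lfloor\sqrt{n/(240k)}\rfloor\geq2$, and repeat a job until there are exactly $n$. Let
\[Z=\Bigl\{\kappa\in(0,1)^D\,:\,\sum_{c\in[k]}\kappa^c_{ij}(a,b)=k/2\text{ for all }i,j,a,b\Bigr\}.\]
This is a nonempty relatively open subset of an affine space, and on it $L_v=15k/2$ for all $v$.

For a test $\tau$, let $\tau_0$ be its constant term and $\tau'$ its linear part. The affine function $\kappa\mapsto\tau'(\mc I(\kappa))$ depends on at most $w$ coordinates. If it depends on $\kappa^c_{ij}(a,b)$, then there is a coordinate $\kappa^{c'}_{ij}(a,b)$ on which it does not depend, because $k>w$. Moving these two coordinates in opposite directions shows that the function is not constant on $Z$. As there are finitely many tests, there is a point $\kappa^*\in Z$ at which none of the nonconstant functions vanishes. Choose an open ball $U\subseteq(0,1)^D$ around $\kappa^*$ on which every function $\tau'(\mc I(\kappa))$ has constant sign.

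Let $\kappa\in U$ be rational, and let $\theta$ be a sufficiently large multiple of its denominators. The sign of $\tau(\theta\mc I(\kappa))=\tau_0+\theta\tau'(\mc I(\kappa))$ is that of $\tau'(\mc I(\kappa))$ if this is nonzero, and that of $\tau_0$ otherwise. It does not depend on $\kappa$. So all these instances are solved by the same recursion, and its value $F$ satisfies
\[F(\theta\mc I(\kappa))=\theta(K+\Phi(\kappa)).\]
Delete the constant terms from the affine steps, and let $F'$ be the value of the new recursion. By induction over the steps, $F(\theta y)/\theta\to F'(y)$ as $\theta\to\infty$ for every $y$. Hence $F'(\mc I(\kappa))=K+\Phi(\kappa)$ for rational $\kappa\in U$, and by continuity on all of $U$.

Since $\mc I$ is affine, $y\mapsto F'(\mc I(\kappa^*+y))$ is the value of a recursion of the same size. On a ball around $0$ it equals $K+15k/2+\Phi(y)$. Lemma~\ref{lem:local} gives the lower bound, and Theorem~\ref{thm:cubic} gives the upper bound.
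\end{proof}

\begin{remark}
The same proof applies to the height problem with fixed intervals and the demanded heights as input. So partitioning a weighted interval graph into cliques also needs cubic size in this model.
\end{remark}

\section{The case of short jobs}\label{sec:short}
The construction above uses long jobs and many train paths. We now show that neither is needed for a nearly cubic bound in a second model. A \emph{monotone circuit} is a circuit whose gates are arbitrary nondecreasing functions $\mathbb R^2\to\mathbb R$. It may use minima, maxima, sums and thresholds, but it has no preliminary tests. We fix a list of $n$ jobs, and the circuit has to compute the optimal value $\OPT(\xi)$ of a subset of the jobs from its characteristic vector $\xi\in\{0,1\}^n$.

We again use the height problem, but we store a variable in the digits of a position. For $q,d\geq2$ and $Q=q^d$, we identify $z=(z^1,\dots,z^d)\in\{0,\dots,q-1\}^d$ with the residue $\sum_iz^iq^{i-1}$ modulo $Q$.

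\begin{definition}
A \emph{bracket system} consists of domains $Z_1,\dots,Z_T\subseteq\{0,\dots,q-1\}^d$, numbers $\eta_1,\dots,\eta_{T-1}\in\{0,\dots,d\}$, and a set of disjoint, noncrossing \emph{pairs} $(t,t')$ with $1\leq t<t'\leq T$. A \emph{solution} is a choice of $z_t\in Z_t$ for all $t$ such that $z_{t+1}^i\leq z_t^i$ whenever $i\leq\eta_t$, and $z_{t'}^d\leq z_t^d$ for every pair $(t,t')$.
\end{definition}

Given such a system, take $M=TdqQ$ sites and divide them into $T$ \emph{segments}, each consisting of $dq$ blocks of $Q$ sites. Number the pairs $1,\dots,g$ in order of nondecreasing $t'-t$. We impose the following demands.
\begin{description}
\item[D1] For $i\in[d]$, height $i$ on every interval of $q^i$ sites, except for intervals that meet two segments $t$ and $t+1$ with $\eta_t<i$.
\item[D2] For every $t$, every $z\notin Z_t$ and any two consecutive blocks of segment $t$, height $d$ on the interval strictly between their sites with residue $z$.
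\item[D3] For the $l$-th pair $(t,t')$, let the last block of segment $t$ start at $x$ and the first block of segment $t'$ start at $y$. We call them the \emph{end blocks} of the pair. We demand height $d+l$ on both of them, and on $[x+aq^{d-1},\,y+aq^{d-1}-1]$ for $a=1,\dots,q-1$.
\end{description}

\begin{lemma}\label{lem:brackets}
The bracket system has a solution if and only if these demands can be met with total height at most $K=\sum_{i=1}^dM/q^i+\sum_{l=1}^g2(g-l+1)$.
\end{lemma}
\begin{proof}
Let $h$ meet the demands with total height at most $K$, and let $N_i$ be the set of sites of height at least $i$. Then $\sum_{i=1}^{d+g}|N_i|\leq K$. For $i\leq d$, partition the sites into consecutive \emph{cells} of size $q^i$. The set $N_i$ meets each of these $M/q^i$ cells. The set $N_{d+l}$ meets the $2(g-l+1)$ end blocks of the pairs $l,\dots,g$. By the choice of $K$, each set has exactly one site in each of its cells or end blocks, and no other sites.

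Call the residue of the site of $N_d$ in a block the \emph{state} of the block. By D1, the residue modulo $q^i$ of the site of $N_i$ does not increase from one cell to the next, except possibly between segments $t$ and $t+1$ with $\eta_t<i$. Since $N_d\subseteq N_i$, the same holds for the $i$-th digit of the state from one block to the next. Within a segment, every change of state therefore lowers the digit sum, which is at most $d(q-1)<dq-1$. So two consecutive blocks of segment $t$ have the same state $z_t$. By D2 we have $z_t\in Z_t$, and we have seen that $z_{t+1}^i\leq z_t^i$ for $i\leq\eta_t$.

Consider the $l$-th pair $(t,t')$. No later pair is nested inside it, so $N_{d+l}$ has no site between its end blocks. The demand in D3 with parameter $a$ is met in the left end block exactly if the $d$-th digit of its state is at least $a$, and in the right one exactly if that digit is less than $a$. Hence all of them are met if and only if the right digit is at most the left digit. As digits do not increase within a segment, $z_{t'}^d\leq z_t^d$.

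Conversely, take a solution. For $i\leq d$, let $N_i$ consist of the sites in each segment $t$ that are congruent to $z_t$ modulo $q^i$. Let $N_{d+l}$ consist of the sites of $N_d$ in the end blocks of the pairs $l,\dots,g$. These sets are nested, and they are the level sets of a height function with total $K$. Consecutive sites of $N_i$ are at distance at most $q^i$, except possibly across boundaries with $\eta_t<i$, so D1 is met. An interval in D2 contains every residue other than $z$, and in particular $z_t$. The demands D3 are met by the equivalence in the previous paragraph.
\end{proof}

For Boolean gates the next bound is due to Razborov~\cite{Razborov} and Alon and Boppana~\cite{AB}. We need the same exponent for real gates, and we include the adaptation of their proof.

\begin{lemma}\label{lem:razborov}
Fix $c\geq3$. Consider a monotone circuit whose inputs are the edge indicators of a graph on $\nu$ vertices. If its value is at least $0$ on all graphs with a $c$-clique and negative on all $(c-1)$-colourable graphs, then it has $\Omega(\nu^c/\log^{2c}\nu)$ gates.
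\end{lemma}
\begin{proof}
We may assume that $\nu$ is large and that there are at most $\nu^c$ gates. We evaluate the circuit on cliques $C$ with $c$ vertices, and on the complete multipartite graph of a uniformly random colouring $\chi$ with $c-1$ colours. Let $\mc X$ be the family of sets of fewer than $c$ vertices. An \emph{approximator} is a function $\alpha:\mc X\to\mathbb R$ that is nondecreasing under inclusion. Put
\[\alpha(C)=\max\{\alpha(X):X\subsetneq C\},\qquad\alpha(\chi)=\max\{\alpha(X):\chi\text{ is injective on }X\}.\]
A set is \emph{essential} if all its proper subsets have smaller values. For the input of an edge, let $\alpha(X)$ indicate whether $X$ contains both its ends. This is exact on every $C$ and $\chi$.

For a gate $\varphi$ whose arguments have approximators $\alpha$ and $\beta$, start with $\gamma(X)=\varphi(\alpha(X),\beta(X))$. Then $\gamma(\chi)\leq\varphi(\alpha(\chi),\beta(\chi))$. Also $\gamma(C)\geq\varphi(\alpha(C),\beta(C))$, unless $C$ is the union of an essential set of $\alpha$ and one of $\beta$. In that case we call $C$ \emph{exceptional} for the gate.

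Let $\rho=\lceil4c^{c+1}\ln\nu\rceil$. As long as $\gamma$ has $\rho$ essential sets $X_1,\dots,X_\rho$ of equal size that form a sunflower with core $Y$, replace $\gamma(X)$ by $\max\{\gamma(X),\min_i\gamma(X_i)\}$ for all $X\supseteq Y$. This raises $\gamma(Y)$ and creates no new value, so it happens at most $|\mc X|^2\leq\nu^{2c}$ times. It never lowers $\gamma(C)$. It raises $\gamma(\chi)$ only if $\chi$ is injective on $Y$ and on none of the $X_i$. The petals are coloured independently, so this has probability at most $(1-c^{-c})^\rho\leq\nu^{-4c}$.

By the sunflower lemma~\cite{ER}, any family of more than $i!(\rho-1)^i$ sets of size $i$ contains a sunflower with $\rho$ members. So every final approximator has $O(\log^c\nu)$ essential sets, and every gate has $O(\log^{2c}\nu)$ exceptional cliques. It suffices to show that each of the $\binom\nu c$ cliques is exceptional for some gate. If $C$ is not, then the approximator $\gamma$ of the output has $\gamma(C)\geq0$, so $\gamma(X)\geq0$ for some $X\in\mc X$. Then $\gamma(\chi)\geq0$ with probability at least $c^{-c}$. But with probability at least $1-\nu^{-c}$ no replacement raises a value on $\chi$, and then $\gamma(\chi)$ is at most the negative output of the circuit. This is a contradiction.
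\end{proof}

\begin{theorem}\label{thm:short}
For every $\varepsilon>0$ there is a constant $P$ such that, for infinitely many $n$, some list of $n$ jobs with $p_j\leq P$ and $d_j\leq Pn$ has the following property. Every monotone circuit computing $\OPT(\xi)$ for all $\xi\in\{0,1\}^n$ has at least $n^{3-\varepsilon}$ gates.
\end{theorem}
\begin{proof}
Fix $k\geq3$ with $3k/(k+4)>3-\varepsilon$. Let $G$ be a graph on $\{0,\dots,\nu-1\}$, and put $q=k\nu$, $d=k+3$ and $\bar v=q-1-v$. For an ordered $k$-clique $A=(a_1,\dots,a_k)$ of $G$, let $\hat A=(a_1,\dots,a_k,q-1-\sum_ia_i)$. These vectors have the same digit sum, so none is coordinatewise below another.

We build a bracket system from two kinds of units, each consisting of two consecutive variables.
\begin{itemize}
\item An \emph{$i$-sender} has the domains $\{(\hat A,0,\bar a_i)\}$ and $\{(\hat A,0,a_i)\}$, where $A$ ranges over the ordered $k$-cliques.
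\item A \emph{receiver} has the domains $\{(\hat A,v,v)\}$ and $\{(\hat A,v,\bar v)\}$, where in addition $v$ ranges over the vertices adjacent to all of $A$.
\end{itemize}
The first group of units consists of two copies of the senders $1,\dots,k$. The second consists of $k$ receivers followed by the senders $1,\dots,k$, and the third of $2k$ receivers. To define the pairs, we read sender variables as opening and receiver variables as closing brackets. We put $\eta_t=0$ between groups, $\eta_t=k+2$ inside a receiver, and $\eta_t=k+1$ elsewhere.

In a solution, all variables of a group use the same clique. Let a receiver use the vertices $v$ and $v'$ in its two variables, so that $v'\leq v$, and let it be paired with a sender of the vertex $a$. The two pairs give $v\leq a$ and $\bar v'\leq\bar a$, hence $v=v'=a$. So every vertex of the first clique is adjacent to all of the second and third, and every vertex of the second is adjacent to all of the third. Conversely, three such cliques give a solution. The system is therefore solvable if and only if $G$ has a $3k$-clique.

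Our list consists of the jobs that Lemma~\ref{lem:height} assigns to D1, to D3, and to D2 for all $t$ and all $z$. It does not depend on $G$. As $T=12k$, both $M$ and $n$ are $\Theta(\nu^{k+4})$, and the lengths are at most $d+6k$. The graph $G$ selects a subset $\xi$ of the jobs, and by Lemma~\ref{lem:brackets} it has a $3k$-clique exactly if $\OPT(\xi)\leq K$. Each statement $z\in Z_t$ is always false or a conjunction of $O(k^2)$ edges. Hence each $-\xi_j$ is computed from the edge indicators by $O(k^2)$ monotone gates.

In a monotone circuit for $\OPT(\xi)$, replace every gate $\varphi(x,y)$ by $-\varphi(-x,-y)$. The result is monotone and computes $-\OPT(\xi)$ from $-\xi$. With $O(n)$ further gates we obtain $K-\OPT(\xi)$ from the edge indicators. By Lemma~\ref{lem:razborov} with $c=3k$, the original circuit has at least $n^{3k/(k+4)-o(1)}$ gates.
\end{proof}

\section{A subcubic algorithm}\label{sec:subcubic}
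We now show that the cubic bound does not extend to arbitrary algorithms. As in Valiant's parser~\cite{Valiant}, we collect transitions into matrix products. The difficulty is that the middle term in~\eqref{eq:recursion} depends on both $x$ and $y$ through the job $j$. On most small parts of the table, however, $j$ is determined by the row or by the column.

The \emph{min-plus product} of two matrices $A$ and $B$ has the entries $\min_l(A_{il}+B_{lj})$. By~\cite[Theorem~2]{AV}, for $N\times N$ matrices it can be computed deterministically in time $O(N^{2.9995})$ if the entries are integers of absolute value $N^{O(1)}$. For real entries, a Las Vegas algorithm that only adds, subtracts and compares them takes expected time $O(N^{2.998})$.

\begin{theorem}\label{thm:subcubic}
If min-plus products of $N\times N$ matrices take time $O(N^\mu)$, where $2\leq\mu\leq3$, then the unidirectional problem can be solved in time $O(n^{2+2/(5-\mu)})$. In particular, it can be solved deterministically in time $O(n^{2.9998})$ for polynomially bounded data, and in expected time $O(n^{2.9991})$ for arbitrary data with unit-cost arithmetic.
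\end{theorem}
\begin{proof}
Let $\sigma=\lceil n^{1/(5-\mu)}\rceil$, and cut the sorted sets $E$ and $S$ into $O(n/\sigma)$ consecutive parts of size at most $\sigma$. This divides the table into \emph{tiles} $X\times Y$, which we process with $X$ decreasing and $Y$ increasing. At most $n$ tiles contain a point $(e_j,s_j)$. We fill these as in Theorem~\ref{thm:cubic}, in total time $O(n^2\sigma^2)$.

For any other tile, let $x^+=\max X$ and $y^-=\min Y$. For $(x,y)\in X\times Y$ we have
\[J(x,y)=J(x,y^-)\cup J(x^+,y),\]
because a job of $J(x,y)$ outside both sets would have $e_j\in X$ and $s_j\in Y$. In time $O(\sigma n)$ we find a longest job $j(x)$ in every nonempty set $J(x,y^-)$, and a longest job $j'(y)$ in every nonempty set $J(x^+,y)$. If $J(x,y)$ is nonempty, then $j(x)$ or $j'(y)$ is a longest job in it.

Consider the entries for which $j(x)$ is longest. Since $s_{j(x)}<y^-$, the values $U_{x,j(x)}(b)$ depend only on earlier tiles, and we compute them for all $x\in X$ in time $O(\sigma n)$. We replace undefined values by $1+\sum_jp_j$. For $b>x^+$ the values $f(b,y)$ are known as well. So the minima of the terms with $b>x^+$ in~\eqref{eq:U} are obtained for the whole tile from $O(n/\sigma)$ min-plus products of order $\sigma$. At most $\sigma$ terms remain for each entry, and we evaluate them while filling the tile in the usual order. Since~\eqref{eq:recursion} is symmetric under reversal of time, the entries for which $j'(y)$ is longest are treated in the same way, with rows and columns exchanged.

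Such a tile takes time $O(\sigma n+n\sigma^{\mu-1}+\sigma^3)$, and there are $O(n^2/\sigma^2)$ tiles. The total is $O(n^3\sigma^{\mu-3}+n^2\sigma^2)$, which is the stated bound. An optimal schedule is recovered as in Theorem~\ref{thm:cubic}.
\end{proof}

\section{Conclusions and open problems}\label{sec:conclusion}
We have shown how far the $O(n^4)$ algorithm for unidirectional maintenance scheduling can be improved by dynamic programming:
\begin{enumerate}
\item Min-plus dynamic programs of any fixed width $w\geq5$ have optimal size $\Theta(n^3)$.
\item Monotone circuits need size $n^{3-\varepsilon}$, even with job lengths bounded in terms of $\varepsilon$ and a linear number of train paths.
\end{enumerate}

Fast min-plus products give a smaller exponent, but Theorem~\ref{thm:subcubic} passes on only part of their saving. The loss comes from the tiles that contain a job.
\begin{problem}
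Can the unidirectional problem be solved within a polylogarithmic factor of the time for one min-plus product of order $n$?
\end{problem}

The polyhedral questions in~\cite{EKW} suggest looking for similar bounds on linear programs. Our proof uses the recursive structure of a dynamic program and does not apply to them.
\begin{problem}
What is the worst-case extension complexity of the convex hull of the solutions to the unidirectional set covering model of~\cite{EKW}?
\end{problem}

\end{document}
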